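# A Law of the Iterated Logarithm for Covert Communication over AWGN Channels

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a transmitter that uses an Additive White Gaussian Noise channel forever, with one finite Kullback-Leibler budget for its whole lifetime. The receiver and the eavesdropper see the same outputs, and the secret key is unlimited. We show that codes padded with all-zero codewords beat the square root law at infinitely many random times $n$, by delivering $c\sqrt{n\ln\ln n}$ nats. The supremum of the attainable constants $c$ is $1$ without feedback and $1+1/\sqrt2$ with noiseless output feedback. Neither value depends on the error probability or on the budget. We also find the exact trade-off between $c$ and the frequency of these times. Without feedback, a series test decides which monotone improvements of the square root law are attained infinitely often.

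## I. Introduction

A covert transmission must be decodable by its receiver while looking like noise to an eavesdropper. Over an additive white Gaussian noise (AWGN) channel, this restricts a code of length $n$ to the order of $\sqrt n$ nats [2]. The constant in this *square root law* is known for vanishing error probability [3], [4], and later work studies the second-order term [5]–[7]. All of these results fix the blocklength in advance.

When errors are averaged over messages, it pays to stay silent on some messages [5, Appendix A]. Bouette, Luzzi and Bloch [1] pad a BPSK codebook with all-zero codewords. They show that the covert capacity at average error probability $\epsilon$ and divergence $\delta$ lies between $\sqrt{\delta/(1-\epsilon)}$ and $\sqrt\delta/(1-\epsilon)$. The strong converse therefore fails in both parameters.

A message that is mapped to silence need not be lost, however, because it can be sent later. Suppose that the transmitter runs longer and longer padded codes forever, under a single budget $\delta$. *How many nats can it have delivered by time $n$, for infinitely many $n$?*

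The bounds of [1] do not suggest even the order of the answer. Consider a code of length $n=2^j$ that is active with probability $p_j$ and then carries $t_j\sqrt{n/2}$ nats. Read formally, those bounds put its divergence between $p_j^2t_j^2/2$ and $p_jt_j^2/2$. Infinitely many deliveries require $\sum_jp_j=\infty$. The larger estimate would then forbid any gain over $\sqrt n$, while the smaller would allow almost $\sqrt{n\ln n}$.

Our main contribution is to answer the question in the setting of [1], with common outputs and an unlimited key. The right scale is $\sqrt{n\ln\ln n}$, and on this scale the strong converse holds in both $\epsilon$ and $\delta$. The constant is $1$. With feedback it rises to $1+1/\sqrt2$, because the transmitter can abandon an attempt unless the noise is unusually weak. We also determine how often each smaller constant can be reached. Without feedback, we give a necessary and sufficient condition in the style of the Kolmogorov–Erdős test [14].

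The closest earlier results concern timing uncertainty. Hiding a codeword in one of $T$ slots of length $m$ allows the order of $\sqrt{m\ln T}$ nats [8], [9]. Our scheme without feedback applies that idea to slots of growing length. With equal slots and $T\to\infty$, the payload is of smaller order than the square root of the horizon $mT$. Our trade-off curve without feedback is, after a change of variables, the detection boundary for sparse normal mixtures of Ingster [10] and Donoho and Jin [11]. What we add on that curve is that no code, however its power is randomized across time, does better. Absolute continuity under coordinatewise independent random translations is studied in [12], [13]. We know of no earlier form of the feedback constants or of the series test.

Section II fixes notation, and Section III states the model and the results. Sections IV–VI contain the proofs. The appendix proves a lemma on BPSK inputs and lists the standard tools that we use.

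## II. Notation

Information is measured in nats, and $D(\cdot\|\cdot)$ is the Kullback-Leibler divergence. We write $Y^n=(Y_1,\dots,Y_n)$, and $Y^\infty$ for the whole sequence. The standard Gaussian density is $\phi$ and its upper tail is $Q$. An interval $I=(s,s']$ is a set of consecutive integers, of size $|I|$. The $j$th *octave* is the set of integers $2^j\le n<2^{j+1}$. We write $x\asymp y$ if $x/y$ is bounded above and below by positive constants.

## III. System Model and Main Results

The receiver and the eavesdropper both observe
$$Y_i=X_i+Z_i,\qquad i=1,2,\dots,$$
where the $Z_i$ are i.i.d. $\mathcal N(0,1)$. Other noise variances reduce to this one by scaling. The message $W$ and the secret key $K$ are infinite sequences of fair bits, and $W$, $K$ and $Z^\infty$ are independent.

A code is public and consists of measurable encoders and decoders. Without feedback, $X_i=f_i(W,K)$. With feedback, $X_i=f_i(W,K,Y^{i-1})$. At time $n$ the receiver outputs a finite, possibly empty, binary string $g_n(Y^n,K)$. An *error* occurs if this string is not a prefix of $W$. The number of delivered nats $B_n$ is $\ln2$ times the length of the string, or $0$ in case of error. The covertness constraint is
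$$D(P_{Y^\infty}\|P_{Z^\infty})=\sup_nD(P_{Y^n}\|P_{Z^n})\le\delta. \tag{1}$$

For a target $b(n)$, defined for large $n$, let
$$\mathcal H(b)=\{j:\ B_n\ge b(n)\text{ for some $n$ in the $j$th octave}\}.$$
Fix $\epsilon\in(0,1)$, $\delta\in(0,\infty)$ and $\theta\in[0,1/2]$. We call $b$ *attainable with exponent $\theta$* if some code satisfies (1) and, with probability at least $1-\epsilon$, never makes an error and has
$$\sum_{j\in\mathcal H(b)}j^{-\theta}=\infty. \tag{2}$$
For $\theta=0$, condition (2) says that $B_n\ge b(n)$ infinitely often. For $\theta>0$, it asks, roughly, that the target be met in $J^\theta$ of the first $J$ octaves for arbitrarily large $J$.

Define
$$c_0(\theta)=\begin{cases}1-\sqrt\theta,&0\le\theta\le\frac14,\\[2pt] \sqrt{\frac12-\theta},&\frac14\le\theta\le\frac12,\end{cases}\qquad\quad c_{\rm fb}(\theta)=(1+\sqrt2)\sqrt{\tfrac12-\theta}.$$

**Proposition 1.** *Let $\theta\in[0,1/2]$ and $b(n)=c\sqrt{n\ln\ln n}$, and consider a code satisfying (1). The sum in (2) is almost surely finite if the code has no feedback and $c>c_0(\theta)$, or if it has feedback and $c>c_{\rm fb}(\theta)$.*

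**Proposition 2.** *Let $\theta\in[0,1/2)$. For all $\epsilon$ and $\delta$, the target $c\sqrt{n\ln\ln n}$ is attainable with exponent $\theta$ without feedback if $0<c<c_0(\theta)$, and with feedback if $0<c<c_{\rm fb}(\theta)$.*

Taking $\theta=0$ gives the constants $1$ and $1+1/\sqrt2$. For $1/4\le\theta<1/2$, feedback multiplies the constant by $1+\sqrt2$.

Without feedback we can locate the boundary exactly. For $C\ge1$ and $t\ge e$, let
$$a_C(t)=\sqrt{2\ln\frac{Ct}{\ln t}},\qquad \Pi_C(t)=\exp\Big(-\frac{t^2}2-t\,a_C(t)\Big).$$

**Proposition 3.** *Let $b(n)=\psi(n)\sqrt{n/2}$, where $\psi\ge e$ is nondecreasing and unbounded. For all $\epsilon$ and $\delta$, the target $b$ is attainable with exponent $0$ without feedback if and only if*
$$\sum_j\Pi_C\big(\psi(2^j)\big)=\infty\quad\text{for every }C\ge1. \tag{3}$$
*If (3) fails, then under every code without feedback satisfying (1), almost surely $B_n<b(n)$ for all large $n$.*

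For example, without feedback the target
$$\sqrt{n\ln\ln n}-\beta\sqrt{n\ln\ln\ln n}$$
is attainable infinitely often if and only if $\beta\ge1/\sqrt2$. To see this, write $\Pi_C(\psi)=e^{a_C^2/2-(\psi+a_C)^2/2}$ and note that $a_C(\psi(n))^2=\ln\ln\ln n-2\ln\ln\ln\ln n+O(1)$. If $\beta\ge1/\sqrt2$, then eventually $\psi+a_C\le\sqrt{2\ln\ln n}$, and the series diverges. Otherwise eventually $\psi+a_C\ge\sqrt{2\ln\ln n}+1$, and it converges.

The times at which these gains occur must be random. Lemmas 1 and 2 below imply that $B_n/\sqrt n\to0$ in probability under every code satisfying (1).

## IV. Proof of Proposition 1

For an interval $I$, set
$$A(I)=\frac12\sum_{i\in I}X_i^2,\qquad S(I)=\frac12\sum_{i\in I}(Y_i^2-1),\qquad G(I)=\frac12\sum_{i\in I}(Z_i^2-1),$$
and
$$\imath(I)=S(I)-G(I)=A(I)+\sum_{i\in I}X_iZ_i.$$
We write $A_n,S_n,G_n,\imath_n$ when $I=(0,n]$. By the Berry–Esseen theorem, uniformly in $x$,
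$$\mathbb P\big[G(I)\ge x\sqrt{|I|/2}\big]=Q(x)+O(|I|^{-1/2}). \tag{4}$$
Let $\mathbb P_0$ be the law under which $Y^\infty$ is pure noise, independent of $(W,K)$. The next four lemmas hold for every code satisfying (1), with or without feedback.

**Lemma 1.** *There are events $\Omega_j$ with $\mathbb P[\Omega_j^c]=O(2^{-j})$ on which, for all $n\le2^{j+1}$ and all intervals $I\subset(0,2^{j+1}]$,*
$$B_n\le\imath_n+3j,\qquad |\imath(I)-A(I)|\le2^{-j/4}A(I)+3j\,2^{j/4}. \tag{5}$$

*Proof.* The density of the true law of $(W,K,Y^n)$ with respect to $\mathbb P_0$ is $e^{\imath_n}$. Under $\mathbb P_0$, an output of $N$ bits is correct with conditional probability $2^{-N}$. Hence $\mathbb E[e^{B_n-\imath_n}]=\mathbb E_0[e^{B_n}]\le2$.

Since $Z_i$ is independent of $(W,K,Z^{i-1})$, successive conditioning gives $\mathbb E\exp\big(\lambda(\imath(I)-A(I))-\lambda^2A(I)\big)=1$ for every real $\lambda$. Take $\lambda=\pm2^{-j/4}$. By Markov's inequality, each of the $O(4^j)$ inequalities in (5) fails with probability at most $2e^{-3j}$. ∎

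By the Borel–Cantelli lemma, almost surely $\Omega_j$ holds for all large $j$.

**Lemma 2.** *The numbers $q_j=2^{-j/2}\,\mathbb E[A_{2^{j+1}}]$ satisfy $\sum_jq_j^2<\infty$.*

*Proof.* Let $\rho_i=\mathbb E[X_i^2]$, so that $\mathbb E[Y_i^2]=1+\rho_i$. Apply the Donsker–Varadhan inequality to $\lambda Y_i^2/2$ and optimize over $0\le\lambda<1$. This shows that $\rho_i<\infty$ and, as in [3],
$$D(P_{Y_i}\|P_{Z_i})\ge\tfrac12\big(\rho_i-\ln(1+\rho_i)\big).$$
The left sides sum to at most $\delta$, so $\sum_i\rho_i^2<\infty$. Hardy's inequality gives $\sum_n(\mathbb E[A_n]/n)^2<\infty$. The terms of octave $j+1$ contribute at least $q_j^2/8$ to this sum. ∎

Fix $k=2^r$. For $j\ge r$, cut $(0,2^{j+1}]$ into $2k$ cells at the grid points $l2^j/k$. A *window sequence* is a sequence
$$I_j=(l2^j/k,\ l'2^j/k]$$
with fixed $1\le l<l'\le2k$. There are finitely many window sequences. For a given one, put $u_j=\sqrt{|I_j|\ln j}$.

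Almost surely, for all large $j$, every interval $I$ between two grid points (including the point $0$) satisfies
$$|G(I)|\le2\sqrt{|I|\ln j},\qquad|S(I)|\le2\sqrt{|I|\ln j}. \tag{6}$$
For $G$, this follows from (4) and the Borel–Cantelli lemma. It carries over to $S$ because (1) implies $P_{Y^\infty}\ll P_{Z^\infty}$.

**Lemma 3.** *Let $b(n)=c\sqrt{n\ln\ln n}$ and $0<c'<c-5/\sqrt k$. Almost surely, for every large $j\in\mathcal H(b)$, some window $I_j=(s,s']$ satisfies*
$$A_s>2^{j/2},\qquad A(I_j)\ge c'u_j,\qquad\imath(I_j)\ge c'u_j. \tag{7}$$

*Proof.* Let $B_n\ge b(n)$ with $n$ in octave $j$, and let $s'$ be the first grid point with $s'\ge n$. By (5),
$$A_{s'}\ge A_n\ge(c-o(1))\sqrt{n\ln j}.$$
Let $s>0$ be the first grid point with $A_s>2^{j/2}$. By (5) and (6), each cell contributes at most $5\sqrt{2^j\ln j/k}$ to $A$. Thus $A_s\le2^{j/2}+5\sqrt{2^j\ln j/k}$, and
$$A_{s'}-A_s\ge\big(c-5/\sqrt k-o(1)\big)\sqrt{n\ln j}.$$
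In particular $s<s'$. Also $s'-s\le s'-2^j/k<n$, which gives the bound on $A(I_j)$. The bound on $\imath(I_j)$ follows from the last display and (5). ∎

The next lemma limits how often the input can push the output energy across a given level.

**Lemma 4.** *For each window sequence there are $d_j\ge0$ with $\sum_jd_j<\infty$ such that, for every fixed $x>0$,*
$$\mathbb P\big[G(I_j)<xu_j\le S(I_j)\big]\le d_j+2\sqrt{d_j}\,j^{-x^2/2}+O(2^{-j/5}).$$

*Proof.* Let $d_j$ be the divergence from pure noise of the outputs in $I_j$. Distinct windows whose indices agree modulo $r+1$ are disjoint, so $\sum_jd_j\le(r+1)\delta$.

Put $\beta_0=\mathbb P[G(I_j)\ge xu_j]$ and $\beta_1=\mathbb P[S(I_j)\ge xu_j]$. These are the probabilities of one output event under noise and under the code. Hence $(\sqrt{\beta_1}-\sqrt{\beta_0})^2\le d_j$, and so
$$\beta_1-\beta_0\le d_j+2\sqrt{d_j\beta_0}.$$
By (4), $\beta_0\le j^{-x^2}+O(2^{-j/2})$.

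The probability in the lemma equals $\beta_1-\beta_0+\mathbb P[S(I_j)<xu_j\le G(I_j)]$. On $\Omega_j$ we have $S(I_j)\ge G(I_j)-3j2^{j/4}$, so the last event confines $G(I_j)$ to a fixed range of length $3j2^{j/4}$. By (4), its probability is $O(j2^{-j/4})$. ∎

### A. Codes with feedback

Choose $c'\in(c_{\rm fb}(\theta),c)$ and take $k$ large enough for Lemma 3. Put $v=c'/(1+\sqrt2)$, so that $\theta+v^2>1/2$. A window satisfying (6) and (7) falls into one of two cases.

*Case 1: $G(I_j)<-vu_j$.* The event $\{A_s>2^{j/2}\}$ has probability at most $q_j$. It is determined by $(W,K,Z^s)$, so it is independent of $G(I_j)$. By (4), this case has probability at most $q_jj^{-v^2}+O(2^{-j/2})$.

*Case 2: $-vu_j\le G(I_j)\le2u_j$.* Let $x$ be the smallest number of the form $-v+ic'$, with $i\ge1$ an integer, that exceeds $G(I_j)/u_j$. Then $\sqrt2v\le x\le2+c'$, and (7) gives $G(I_j)<xu_j\le S(I_j)$. Only finitely many values of $x$ can occur. By Lemma 4, this case has probability $O\big(d_j+\sqrt{d_j}\,j^{-v^2}+2^{-j/5}\big)$.

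The sequences $q_j$, $\sqrt{d_j}$ and $j^{-\theta-v^2}$ are square summable. By the Cauchy–Schwarz inequality, both probabilities are summable against $j^{-\theta}$. So the sum of $j^{-\theta}$ over the indices at which either case occurs is almost surely finite. Lemma 3 and a sum over the window sequences complete this part.

### B. Codes without feedback

Write $c_0=c_0(\theta)$, $x=\min\{2c_0,1\}$ and $y=x-c_0$. On both branches of $c_0$,
$$0\le y\le x,\qquad y^2\le\theta,\qquad\theta+\frac{x^2}2-y^2=\frac12. \tag{8}$$
Choose $\eta>0$ with $c'=c_0+3\eta<c$, and take $k$ large enough for Lemma 3. For a window sequence, let
$$T_j=\{A(I_j)\ge c'u_j\},\qquad V_j=\{(y-\eta)u_j\le G(I_j)<(x+\eta)u_j\}.$$
Without feedback, $T_j$ and $V_j$ are independent. By (4), $\mathbb P[V_j]\ge\frac12j^{-y^2}$ for large $j$.

For large $j$, on $T_j\cap V_j\cap\Omega_j$ we have $\imath(I_j)\ge(c_0+2\eta)u_j$, and therefore $G(I_j)<(x+\eta)u_j\le S(I_j)$. Lemma 4 and (8) now give
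$$j^{-\theta}\,\mathbb P[T_j]\le2d_j+4\sqrt{d_j}\,j^{-(1+\eta^2)/2}+O(2^{-j/5}).$$
The right side is summable. Together with Lemma 3, this proves Proposition 1.

## V. Proof of Proposition 2

We concatenate padded BPSK codes like those of [1], except that the key decides when to be silent. The receiver then knows when nothing was sent.

For a length $m$ and a parameter $t$, put $\rho=t\sqrt{2/m}$. Let $\mathbb P_1$ be the law under which the inputs are i.i.d. uniform on $\{\pm\sqrt\rho\}$. The density of its outputs with respect to noise is
$$R=\prod_{i=1}^me^{-\rho/2}\cosh(\sqrt\rho\,Y_i).$$

**Lemma 5.** *The following hold as $m\to\infty$, uniformly in $1\le t\le\ln m$.*

*(a) Some code in $\{\pm\sqrt\rho\}^m$ carries a whole number of bits, amounting to at least $t\sqrt{m/2}-3m^{1/3}$ nats, with maximal error probability $O(m^{-1/7})$.*

*(b) The law of $\ln R$ under $\mathbb P_1$ is within $O(m^{-1/3})$ of the Gaussian law with mean $t^2/2$ and variance $t^2$, in both Kolmogorov and Wasserstein distance.*

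*(c) For $0\le\alpha\le2$, $\ \mathbb E_0[R^\alpha]=\exp\big(\alpha(\alpha-1)t^2/2+o(1)\big)$.*

The proof is in Appendix A.

### A. Frames

Let $j_1=3$, $j_{\nu+1}=j_\nu+\lceil\ln j_\nu\rceil$ and $\mathcal J=\{j_2,j_3,\dots\}$. For $j=j_\nu\in\mathcal J$, *frame $j$* is the interval $(2^{j_{\nu-1}},2^j]$. Its length is $m_j=2^j(1-O(j^{-1/2}))$. For every nonincreasing sequence $x_j\ge0$,
$$\sum_jx_j=\infty\quad\Longrightarrow\quad\sum_{j\in\mathcal J}\lceil\ln j\rceil\,x_j=\infty. \tag{9}$$

Each frame in use has parameters $p_j\in[0,1]$ and $t_j\in[1,3\sqrt{\ln j}]$. The key supplies an independent switch for each frame, on with probability $p_j$, and an independent fair sign for each channel use.

If the switch is off, the transmitter sends the all-zero word. If it is on, the transmitter encodes a prefix of $W$ with the code of Lemma 5(a) and multiplies each symbol by its sign. The frame is *completed* if the whole codeword is sent. At the end of a completed frame, the receiver removes the signs and decodes. At all other times it outputs the empty string.

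Frame $j$ causes an error with probability $O(2^{-j/7})$. For large $j$, a completed and correctly decoded frame gives
$$B_{2^j}\ge(t_j-1/t_j)\sqrt{2^j/2}. \tag{10}$$

The signs make the symbols of an active frame i.i.d. uniform, whatever the message. Hence the outputs and completion events of different frames are independent, and the divergence in (1) is the sum of the divergences $D_j$ of the frames. Let $\gamma_j$ be the probability that frame $j$ is completed. It suffices to arrange that
$$\sum_{j\in\mathcal J}D_j<\infty,\qquad\sum_{j\in\mathcal J}j^{-\theta}\gamma_j=\infty. \tag{11}$$
Indeed, by independence, the sum of $j^{-\theta}$ over completed frames then diverges almost surely. Switching off finitely many frames brings the divergence below $\delta$, and the probability of ever making an error below $\epsilon$.

In the rest of this section, $t_j=c\sqrt{2\ln j}$. By (10), condition (11) makes every constant smaller than $c$ attainable. This is enough, because the ranges of $c$ in Proposition 2 are open.

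### B. Codes without feedback

Let $0<\theta<1/2$ and $c<c_0=c_0(\theta)$. For large $j$, take $\gamma_j=p_j=\lceil\ln j\rceil j^{\theta-1}$. The second condition in (11) follows from (9).

Set $\alpha=\min\{2,1/c_0\}\in(1,2]$. For $z\ge-1$, the function $(1+z)\ln(1+z)-z$ is at most a constant times $|z|^\alpha$. The outputs of the frame have density $1+p_j(R-1)$ with respect to noise. So Lemma 5(c) gives
$$D_j=O\big(p_j^\alpha\,\mathbb E_0|R-1|^\alpha\big)\le j^{-\alpha(1-\theta)+\alpha(\alpha-1)c^2+o(1)}.$$
On both branches of $c_0$, we have $-\alpha(1-\theta)+\alpha(\alpha-1)c_0^2=-1$. Since $c<c_0$, the $D_j$ are summable.

The case $\theta=0$ follows by letting $\theta\downarrow0$, because attainability with a positive exponent implies attainability with exponent $0$.

### C. Codes with feedback

Let $c<c_{\rm fb}(\theta)$ and $v=(\sqrt2-1)c$, so that $\theta+v^2<1/2$. Fix a power of two $k$ with
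$$2(1-\theta-v^2)-2c^2/k>1. \tag{12}$$
For large $j$, take $p_j=\lceil\ln j\rceil j^{\theta+v^2-1}$ and split frame $j$ into $k$ equal parts. Lemma 5 applies to each part with parameter $h=t_j/\sqrt k$. Let $R_1,\dots,R_k$ be the corresponding densities, evaluated at the outputs.

After part $i<k$, an active transmitter continues if and only if
$$\ln R_i\le\big(\tfrac32-\sqrt2\big)h^2. \tag{13}$$
Otherwise it sends zeros until the frame ends. The receiver can check (13), so it knows whether the frame was completed. A wrong output requires the full codeword plus noise to be decoded incorrectly, so the error bound of Section V-A still holds.

By Lemma 5(b), each test is passed with probability
$$Q\big((\sqrt2-1)h\big)+O(2^{-j/3})=j^{-v^2/k+o(1)}.$$
There are $k-1$ independent tests, so $\gamma_j\ge p_jj^{-v^2}$ for large $j$. The second condition in (11) again follows from (9).

Let $\tau$ be the first $i<k$ at which (13) fails, or $k$ if there is none. Given that the switch is on, the outputs have density $\bar R=\prod_{i\le\tau}R_i$ with respect to noise. Let $\mu$ be the expectation under $\mathbb P_0$ of $R_1^2$ restricted to the event (13). Lemma 5(c) with $\alpha=2-\sqrt2$ gives
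$$\mu\le e^{\sqrt2(3/2-\sqrt2)h^2}\,\mathbb E_0\big[R_1^{2-\sqrt2}\big]=e^{(3/\sqrt2-2)h^2}\,e^{(2-3/\sqrt2)h^2+o(1)}=1+o(1).$$
The parts are independent under $\mathbb P_0$, so splitting according to $\tau$ yields
$$\mathbb E_0[\bar R^2]\le\sum_{i=1}^k\mu^{i-1}\,\mathbb E_0[R_i^2]=O(e^{h^2})=O(j^{2c^2/k}).$$
Bounding the divergence by the $\chi^2$ divergence, we get $D_j\le p_j^2\,\mathbb E_0[\bar R^2]$. This is summable by (12), which proves Proposition 2.

## VI. Proof of Proposition 3

The function $\Pi_C$ is decreasing. For fixed $C$ and $t\to\infty$,
$$\phi(a_C(t))=\frac{\ln t}{\sqrt{2\pi}\,Ct},\qquad\ln\frac{\Pi_C(t)}{\Pi_{2C}(t)}=t\big(a_{2C}(t)-a_C(t)\big)\asymp\frac t{\sqrt{\ln t}}. \tag{14}$$

### A. Converse

Suppose that the series in (3) converges for some $C$. Throughout, $j$ is large. Put
$$t_j=\min\{\psi(2^j),2\sqrt{\ln j}\},\qquad a_j=a_{2C}(t_j),\qquad w_j=\frac12\ln\frac{\Pi_C(t_j)}{\Pi_{2C}(t_j)}.$$
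Then $t_j\to\infty$ and $w_j\to\infty$. Also $\sum_j\Pi_C(t_j)<\infty$, because $\Pi_C(2\sqrt{\ln j})\le j^{-2}$.

Let $\mathcal N_j$ consist of the integers $\big\lceil2^j(1+l/\lceil t_j^2\rceil)\big\rceil$ for $1\le l\le\lceil t_j^2\rceil$. Define the output events
$$E_j=\big\{S_n\ge(t_j+a_j)\sqrt{n/2}\ \text{ for some }n\in\mathcal N_j\big\},$$
and let $F=\sup_jw_j\mathbf 1_{E_j}$. By (4) and the bound $Q(t_j+a_j)\le\Pi_{2C}(t_j)$,
$$e^{w_j}\,\mathbb P_0[E_j]\le\lceil t_j^2\rceil\Big(e^{-w_j}\Pi_C(t_j)+O(e^{w_j}2^{-j/2})\Big).$$
By (14), $t_j^2e^{-w_j}\to0$ and $e^{w_j}\le j$. The right side is therefore summable, and $\mathbb E_0[e^F]<\infty$. The Donsker–Varadhan inequality and (1) give $\mathbb E[F]<\infty$. Thus $\mathbb E[F\mid X^\infty]$ is almost surely finite, and
$$w_j\,\mathbb P[E_j\mid X^\infty]\le\mathbb E\big[F\mathbf 1_{\{F\ge w_j\}}\mid X^\infty\big]\to0\quad\text{almost surely}. \tag{15}$$

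Let $T_j$ be the event that
$$A_{n'}\ge(t_j-2/t_j)\sqrt{n'/2}\quad\text{for some }n'\in\mathcal N_j.$$
It depends only on $X^\infty$. Suppose that $\Omega_j$ holds and that $B_n\ge b(n)$ for some $n$ in octave $j$. Then (5) gives $A_n\ge(t_j-1/t_j)\sqrt{n/2}$. The first $n'\ge n$ in $\mathcal N_j$ has $\sqrt{n/n'}\ge1-t_j^{-2}$, so $T_j$ occurs. It remains to show that only finitely many $T_j$ occur.

On $T_j$, fix $n'$ as a function of $X^\infty$. If $\Omega_j$ holds, then $\imath_{n'}\ge(t_j-3/t_j)\sqrt{n'/2}$. If in addition $G_{n'}\ge(a_j+3/t_j)\sqrt{n'/2}$, then $E_j$ occurs.

Since $\sum_j2^{j/2}\,\mathbb P[\Omega_j^c]<\infty$, almost surely $\mathbb P[\Omega_j^c\mid X^\infty]\le2^{-j/2}$ for large $j$. The noise is independent of $X^\infty$, so (4) and (14) give, on $T_j$,
$$\mathbb P[E_j\mid X^\infty]\ge Q(a_j+3/t_j)-O(2^{-j/2})\asymp\frac{\sqrt{\ln t_j}}{t_j}\asymp\frac1{w_j}.$$
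By (15), this can hold for only finitely many $j$.

### B. Achievability

Assume (3), and put $\psi_j=\max\{\psi(2^j),\sqrt{\ln j}\}$. Then $\sum_j\Pi_C(\psi_j)=\infty$ for every $C$. This is clear if eventually $\psi_j=\psi(2^j)$. Otherwise $\psi_j=\sqrt{\ln j}$ for infinitely many $j$, and the partial sum up to such a $j$ is at least $j\,\Pi_C(\sqrt{\ln j})=j^{1/2-o(1)}$.

We use the frames of Section V-A with large indices in $\mathcal J'=\{j\in\mathcal J:\psi_j\le2\sqrt{\ln j}\}$, and we set $t_j=\psi_j+1/\psi_j$. By (10), a completed and correctly decoded frame gives $B_{2^j}\ge b(2^j)$.

Indices in $\mathcal J\setminus\mathcal J'$ have $\Pi_{2C}(\psi_j)\le j^{-2}$. So (9) yields
$$\sum_{j\in\mathcal J'}\lceil\ln j\rceil\,\Pi_{2C}(\psi_j)=\infty.$$
We also have $\Pi_C(t_j)\asymp\Pi_C(\psi_j)$ and $\ln j\le\psi_j^2$. By (14), $\Pi_C(t_j)\ge\lceil\ln j\rceil\,\Pi_{2C}(\psi_j)$ for large $j$. Hence
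$$\sum_{j\in\mathcal J'}\Pi_C(t_j)=\infty\quad\text{for every }C\ge1. \tag{16}$$

Consider a frame with $t=t_j$ and $p=\Pi_C(t)$, and write $a=a_C(t)$. Its divergence is
$$D_j=(1-p)\,\mathbb E_0\ln(1-p+pR)+p\,\mathbb E_1\ln(1-p+pR).$$
The first term is nonpositive by Jensen's inequality, so $D_j\le p\,\mathbb E_1\ln(1+pR)$. The function $z\mapsto\ln(1+e^z)$ is $1$-Lipschitz and at most $z^++e^{-|z|}$. With $\xi$ standard Gaussian, Lemma 5(b) gives
$$\frac{D_j}p\le\mathbb E\ln\big(1+e^{t(\xi-a)}\big)+o(1)\le t\,\mathbb E(\xi-a)^++\frac1t+o(1).$$
Now $\mathbb E(\xi-a)^+\le\phi(a)/a^2$, and (14) shows that $t\phi(a)/a^2\to1/(2\sqrt{2\pi}\,C)$. So $D_j\le p/C$ for all $j\in\mathcal J'$ beyond some index $j(C)$.

By (16), we can choose successive disjoint finite sets $\mathcal J_1,\mathcal J_2,\ldots\subset\mathcal J'$, with $\mathcal J_r$ beyond $j(2^r)$, such that
$$1\le\sum_{j\in\mathcal J_r}\Pi_{2^r}(t_j)\le2.$$
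Take $p_j=\Pi_{2^r}(t_j)$ on $\mathcal J_r$, and $p_j=0$ elsewhere. Then $\sum_jp_j=\infty$ and $\sum_jD_j\le2\sum_r2^{-r}<\infty$. This is (11) with $\theta=0$, which proves Proposition 3.

## Appendix

### A. Proof of Lemma 5

The variable $\ln R$ is a sum of $m$ independent copies of $U=\ln\cosh(\sqrt\rho\,Y)-\rho/2$. Since $\ln\cosh z=z^2/2-z^4/12+O(z^6)$ on the whole real line,
$$U=\frac\rho2(Y^2-1)-\frac{\rho^2}{12}Y^4+O(\rho^3Y^6).$$
Note that $m\rho^2=2t^2$ and $m\rho^3=O(t^3/\sqrt m)$.

Under $\mathbb P_1$, we have $\mathbb E_1[Y^2]=1+\rho$ and $\mathbb E_1[Y^4]=3+O(\rho)$. Therefore
$$\mathbb E_1[U]=\frac{\rho^2}4+O(\rho^3),\qquad\mathrm{Var}_1[U]=\frac{\rho^2}2+O(\rho^3),\qquad\mathbb E_1|U|^3=O(\rho^3).$$
So the mean and variance of $\ln R$ are within $O(t^3/\sqrt m)$ of $t^2/2$ and $t^2$. Part (b) follows from the Berry–Esseen theorem.

Under $\mathbb P_0$, we have $\mathbb E_0[U]=-\rho^2/4+O(\rho^3)$ and $\mathbb E_0[U^2]=\rho^2/2+O(\rho^3)$. The bound $|U|\le\rho(1+Y^2)/2$ gives $\mathbb E_0[|U|^3e^{2|U|}]=O(\rho^3)$. By Taylor's formula,
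$$\mathbb E_0[e^{\alpha U}]=1+\alpha(\alpha-1)\rho^2/4+O(\rho^3).$$
Taking the $m$th power proves (c).

For (a), the information density of the i.i.d. BPSK input is
$$\frac{m\rho}2+\sum_{i=1}^mX_iZ_i-\ln R.$$
Its deviation from $m\rho/2=t\sqrt{m/2}$ has second moment $O(m\rho+t^4)=O(\sqrt m\ln m)$. It is therefore at most $m\rho/2-m^{1/3}$ with probability $O(m^{-1/6}\ln m)$. Apply Feinstein's lemma with $\gamma=m^{1/3}$ and $M=2^N$, where $N=\lfloor(m\rho/2-2m^{1/3})/\ln2\rfloor$. ∎

### B. Standard tools

*Berry–Esseen theorem* [16]. Consider $m$ i.i.d. variables with variance $\sigma^2>0$ and third absolute central moment $\mu_3$. Their standardized sum is within $\kappa\mu_3/(\sigma^3\sqrt m)$ of $\mathcal N(0,1)$, where $\kappa$ is an absolute constant. This holds in Kolmogorov distance (the largest difference of distribution functions) and in Wasserstein distance (the largest difference of expectations of $1$-Lipschitz functions).

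*Feinstein's lemma* [15]. For a channel, an input law with information density $i(X;Y)$, an integer $M\ge1$ and $\gamma>0$, there is a code of size $M$ with maximal error probability at most $\mathbb P[i(X;Y)\le\ln M+\gamma]+e^{-\gamma}$.

*Divergence inequalities* [15]. For measurable $F\ge0$, the Donsker–Varadhan inequality states that $\mathbb E_P[F]\le D(P\|P')+\ln\mathbb E_{P'}[e^F]$. For every event $E$,
$$\big(\sqrt{P(E)}-\sqrt{P'(E)}\big)^2\le D(P\|P')\le\chi^2(P\|P').$$
If $P'$ is a product measure, the divergences of the marginals on disjoint sets of coordinates sum to at most $D(P\|P')$.

*Hardy's inequality* [17]. For $\rho_i\ge0$, $\ \sum_n\big(\frac1n\sum_{i\le n}\rho_i\big)^2\le4\sum_i\rho_i^2$.
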